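\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\begin{document}
\title{Bayesian Generalization Error of Poisson Mixture in Growing Dimension and a Conserved Chi-Square Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Poisson mixture of fixed dimension $M$, the Bayesian generalization error is governed by the real log canonical threshold (RLCT). We determine how far this law extends when $M$ grows. We take a Dirichlet prior with parameter $\alpha$, independent rates on a compact interval, $r$ separated true components with interior rates, and a number $H$ of components at most polynomial in $M$. The sample size $n$ is at least a fixed power of $M$, and $(\log n)/M\to s<\infty$. We prove that the expected chi-square error of the predictive distribution is $(Mr+r-1+\alpha(H-r)+o(1))/n$, whatever $s$ is. The generalization error does depend on $s$. For all but countably many $s$, each redundant component adds $(\alpha t(s)+o(1))/n$, where $t(s)\in[1/2,1]$ is given by an explicit minimization in $r$ variables. The RLCT corresponds to $t=1/2$, which is correct only beyond a positive threshold of $s$. In some examples $t(s)$ takes every value in $[1/2,1]$.
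\end{abstract}

\section{Introduction}

We begin with the Bayesian setting. The main symbols are collected in Table \ref{tab}.

For $b\in\mathbb{R}_{>0}^M$ and $x\in\mathbb{Z}_{\ge0}^M$, put $p_b(x)=\prod_m e^{-b_m}b_m^{x_m}/x_m!$. The model and the true distribution are
\[
p_w=\sum_{j=1}^Ha_jp_{b_j},\qquad q=\sum_{k=1}^ra_k^*p_k^*,\qquad p_k^*:=p_{b_k^*},
\]
where $w=(a_j,b_j)_{j\le H}$ and $H\ge r$. Let $X_1,\dots,X_n$ be an independent sample from $q$, and let $\langle\cdot\rangle_n$ denote the posterior mean. The predictive distribution is $\hat p=\langle p_w\rangle_n$. The generalization error is $G_n=-\sum_xq\log\hat p$, and its smallest possible value is $L_0=-\sum_xq\log q$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\\hline
$M$, $n$ & dimension and sample size\\
$H$, $r$ & numbers of components of the model and of $q$\\
$d$ & $Mr+r-1$, the dimension of the model with $r$ components\\
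$\xi_m$ & $(b^*_{1m},\dots,b^*_{rm})$, the true rates in coordinate $m$\\
$L_b$ & $p_b/q$\\
$\dist(b)$ & $\min_k|b-b_k^*|$, with the Euclidean norm\\
$U(y)$, $\rho(y)$ & $y/(1+y)$ and $y^2/(1+y)$\\
$\av_m$ & average over $m=1,\dots,M$\\\hline
\end{tabular}
\caption{Symbols}\label{tab}
\end{table}

In singular learning theory \cite{book}, $n(\E[G_n]-L_0)$ converges to the RLCT. Sato and Watanabe \cite{SW} computed the RLCT of a Poisson mixture from a simplex Vandermonde matrix type singularity. For fixed $M\ge2$, $H$, $r$ and a positive prior, their result is
\begin{equation}\label{SW}
n(\E[G_n]-L_0)\to\frac{Mr+H-1}{2}=\frac d2+\frac{H-r}{2}.
\end{equation}
Related RLCTs were studied in \cite{TW,Kur}, and such values enter the singular BIC \cite{DP}. For a Dirichlet parameter $\alpha<M/2$, the posterior empties redundant components at a rate of essentially $n^{-1/2}$ \cite{RM}. The variational free energy has the larger coefficient $d/2+\alpha(H-r)$ when $\alpha\le(M+1)/2$ \cite{KW,WY}, and variational limit laws were obtained in \cite{PLH}. All these results keep the dimension fixed. The opposite limit, with $n$ fixed and $M\to\infty$, was considered for clustering in \cite{CCD}.

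The cost $1/2$ of a redundant component in \eqref{SW} does not depend on $M$. One may therefore hope that \eqref{SW} can be made uniform in $M$. In this paper we compute the generalization error when $n$ is between a power of $M$ and an exponential of $M$, for separated true components and a product prior on a compact box. We find that \eqref{SW} needs an exponential sample size, with a sharp exponent. Below that exponent we obtain the exact replacement, apart from countably many exceptional exponents. We also find that the RLCT describes the chi-square error in the whole range. To our knowledge, no such results were known for mixtures of growing dimension.

These results concern individual sample sizes. They do not follow from the leading term of the free energy, whose error is far larger than one increment $\E[G_n]-L_0$. We use two partial integrations instead. The first is in the parameter, in the spirit of the equations of states \cite{EOS}. The second is in the new observation, and it uses the Poisson identity of Chen \cite{Chen} together with an overlap estimate for two posterior draws, as in spin glass theory. Lemma \ref{one} is a version of the exponent calculation in sparse mixture detection \cite{Ing,DJ,CW}. Lemmas \ref{geom} and \ref{tube} use the standard methods of moment polynomials \cite{Lin} and likelihood ratio inequalities \cite{WS}.

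\section{Main Result}

Fix $r\ge1$, $\alpha>0$, $0<\eta<1$, $\kappa\ge1$, and a positive $C^1$ probability density $\varphi$ on an interval $I=[b_-,b_+]\subset(0,\infty)$. Under the prior $\pi_H$, the weights have the Dirichlet distribution with parameters $(\alpha,\dots,\alpha)$, and the rates $b_{jm}$ are independent of them and of each other, with density $\varphi$. The setting of \cite{SW} corresponds to $\alpha=1$. All limits are taken as $M\to\infty$.

\begin{condition}\label{c1}
$a_k^*\ge\eta$, $b^*_{km}\in[b_-+\eta,b_+-\eta]$, and $|b_k^*-b_l^*|^2\ge\eta M$ for $k\ne l$. The empirical distribution of $\xi_1,\dots,\xi_M$ converges weakly to a distribution $\mu$.
\end{condition}

\begin{condition}\label{c2}
$r\le H\le M^\kappa$, $n\ge M^K$, and $(\log n)/M\to s\in[0,\infty)$. Here $K$ is a sufficiently large constant that depends only on $r$ and $\kappa$.
\end{condition}

\begin{theorem}\label{t1}
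Under Conditions \ref{c1} and \ref{c2},
\[
n\,\E\sum_x\frac{(\hat p(x)-q(x))^2}{\hat p(x)}=d+\alpha(H-r)+o(1),
\]
and
\[
\frac d2+\frac\alpha2(H-r)-o(1)\le n(\E[G_n]-L_0)\le\frac d2+\alpha(H-r)+o(1).
\]
\end{theorem}

For $\alpha=1$, the first limit is twice the RLCT and the lower bound is \eqref{SW}. We now locate the generalization error between the two bounds.

Let $T=\{\tau\in\mathbb{R}_{\ge0}^r:\sum_k\tau_k\le1/2\}$, and write $t=1-\sum_k\tau_k$ for $\tau\in T$. For $b\in I$ and $\xi\in I^r$ put
\begin{gather*}
\tilde b=\Big(b\prod_k\xi_k^{-\tau_k}\Big)^{1/t},\qquad g_\tau(b,\xi)=t\tilde b+\sum_k\tau_k\xi_k-b,\\
\Lambda(\tau)=-\int\mu(d\xi)\log\int_Ie^{-\alpha g_\tau(b,\xi)}\varphi(b)\,db,\qquad f(s)=\min_{\tau\in T}\{\alpha st+\Lambda(\tau)\}.
\end{gather*}

\begin{definition}
An exponent $s\ge0$ is \emph{noncritical} if all minimizers $\tau$ in $f(s)$ have the same value of $t$. This value is denoted by $t(s)$.
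\end{definition}

The value of $t$ at a minimizer cannot increase with $s$. Hence all but countably many $s$ are noncritical.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1} and \ref{c2}, $H>r$, and that $s$ is noncritical. Then
\[
n(\E[G_n]-L_0)=\frac d2+(H-r)\big(\alpha\,t(s)+o(1)\big).
\]
\end{theorem}

\noindent{\bf Remark}. By the inequality of arithmetic and geometric means, $g_\tau\ge0$, and for $\tau\ne0$ equality holds for at most one $b$. At $\tau=0$ we have $g=0$ and $\partial g/\partial\tau_k=b\log(b/\xi_k)-b+\xi_k$, which is positive for $b\ne\xi_k$. Thus $\Lambda(\tau)\ge c\sum_k\tau_k$ for some $c>0$. Also $\Lambda$ is Lipschitz. Consequently there are $0<s_1\le s_2<\infty$ such that
\[
t(s)=1\quad(s<s_1),\qquad t(s)=\tfrac12\quad(s>s_2),
\]
and $1/2<t(s)<1$ for noncritical $s\in(s_1,s_2)$. For $\alpha=1$, formula \eqref{SW} therefore holds up to $o(H-r)$ when $s>s_2$, and it fails at every noncritical $s<s_2$. If $s<s_1$ and $H/M\to\infty$, the true value is asymptotically twice \eqref{SW}.

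\begin{example}
Let $r=1$, $\alpha=1$, and $b^*_{1m}=\beta$ for all $m$. Let $\varphi$ be uniform. Then $g_{1/2}=(b-\beta)^2/(2\beta)$. Comparing $t=1/2$ with $t=1$ gives
\[
s_2\ge2\Lambda(1/2)\ge\log\frac{(b_+-b_-)^2}{2\pi\beta}.
\]
For $\beta=1$ and $I=[1/2,21/2]$, the threshold sample size $e^{s_2M}$ exceeds $15^M$.
\end{example}

\begin{example}
Let $r=1$ and $b^*_{1m}=\beta$, with any $\alpha$ and $\varphi$. Multiply $I$ and $\beta$ by a small number $c$, and rescale $\varphi$ accordingly. This multiplies $g_\tau$ by $c$, so the new $\Lambda$ is $c\alpha\int g_\tau\varphi\,db+O(c^2)$ in $C^2$. Since $\partial_\tau^2g_\tau=\tilde b\log^2(b/\beta)/t^3$, it is strictly convex for small $c$. Then every $s$ is noncritical, and $t(s)$ decreases continuously from $1$ to $1/2$.
\end{example}

\section{Preparation \& Previous Research}

\subsection{Notation}
Throughout, $M$ is large. Positive constants $c,C$ depend only on $r,\alpha,\eta,\kappa,\varphi,s$ and on their subscripts. We write $F\prec F'$, or $F=O_\prec(F')$, if $|F|\le M^CF'$ with an exponent $C$ depending only on $r$ and $\kappa$. Put $\delta=n^{-1/2}$. Only finitely many such exponents occur. We choose $K$ so large that each quantity shown below to be $\prec\delta$ tends to $0$.

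Let $\X=\{x:\max_mx_m\le M^2\}$. For $b,b'\in I^M$ and any constant $C'$,
\begin{equation}\label{tail}
\frac{p_b(x)}{p_{b'}(x)}\le e^{C(M+|x|_1)},\qquad\sum_{x\notin\X}p_b(x)e^{C'(M+|x|_1)}\le e^{-M^2/2}.
\end{equation}
The second inequality is Chernoff's bound. On $\X$, the first two derivatives of $\log p_b(x)$ in $b$ are $\prec1$. For rates in a fixed compact subset of $(0,\infty)$, direct summation gives
\begin{equation}\label{bhat}
\sum_x\sqrt{p_bp_{b'}}\le e^{-c|b-b'|^2},\qquad\sum_x p_b^2/p_{b'}\le e^{C|b-b'|^2}.
\end{equation}
If $y\ge0$ and $\nu$ is a measure of mass at most $H$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{rho}
\rho\Big(\int y\,d\nu\Big)\le H\int\rho(y)\,d\nu .
\end{equation}

\subsection{Properties of one component}
For $0<a\le1$ and $b\in I^M$, put
\[
D(a,b)=n\sum_xq\,\rho(aL_b),\qquad\Psi_b(\tau)=-t\log n-\sum_mg_\tau(b_m,\xi_m).
\]
Let $\tau(b)$ be a measurable choice of a maximizer of $\Psi_b$ on $T$. The vector $\tilde b$ is defined coordinatewise from $(b_m,\xi_m)$. Given $\varepsilon>0$, we call $b$ \emph{near} if $\dist(b)^2\le\varepsilon M$ and \emph{far} otherwise.

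\begin{lemma}\label{one}
For every $\tau\in T$, with $\vartheta=\tau/t$,
\begin{equation}\label{dom}
\eta\,nq\,\rho(aL_b)\le nap_b\prod_k\Big(\frac{ap_b}{p_k^*}\Big)^{\vartheta_k}=\big(ae^{-\Psi_b(\tau)}\big)^{1/t}p_{\tilde b}.
\end{equation}
If $D(a,b)\prec1$, then $a\le\exp(\Psi_b(\tau(b))+C\sqrt M)$. If in addition $b$ is far, then $a\prec n^{-1}+\delta e^{-c_\varepsilon M}$.
\end{lemma}
\begin{proof}
As $\tau$ runs over $T$, the vector $\vartheta$ runs over the simplex $\{\vartheta\ge0,\sum_k\vartheta_k\le1\}$. The inequality in \eqref{dom} follows from $\rho(y)\le y\min(1,y)$ and $q\ge\eta p_k^*$. The equality is a direct calculation.

Put $\ell_0=0$ and $\ell_k=\log(ap_b/p_k^*)$. Since $q\le\max_kp_k^*$,
\[
D(a,b)\ge\frac{na}2\sum_xp_b\exp\Big(\min_{0\le k\le r}\ell_k\Big).
\]
Choose $\vartheta$ to minimize $\sum_xp_be^{\vartheta\cdot\ell}$ on the simplex, and let $\tilde E$ be the expectation under the corresponding $p_{\tilde b}$. The optimality condition is $\vartheta\cdot\tilde E\ell=\min_{0\le k\le r}\tilde E\ell_k$. Each $\ell_k$ has variance at most $CM$. By Jensen's inequality, $\tilde E\exp(\min_k\ell_k-\vartheta\cdot\ell)\ge e^{-C\sqrt M}$. Hence $D(a,b)\ge e^{-C\sqrt M}(ae^{-\Psi_b(\tau)})^{1/t}$ for this $\tau$, which gives the second claim.

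For far $b$, let $S=\{p_b\ge q\}$. By \eqref{bhat}, $q(S)$ and $1-p_b(S)$ are at most $re^{-c\varepsilon M}$. The Cauchy--Schwarz inequality gives $na^2p_b(S)^2\le D(a,b)(q(S)+a)$, and the last claim follows.
\end{proof}

\subsection{Partial integration}
Let $\mathcal{E}_j=a_j(\partial_{a_j}-\sum_ia_i\partial_{a_i})$. For a polynomial $F$ in the weights,
\[
\int\mathcal{E}_jF\,d\pi_H=-\alpha\int(1-Ha_j)F\,d\pi_H,
\]
as one checks on monomials. We use vector fields $V$ that are sums of two kinds of terms. The first kind is $c_j\mathcal{E}_j$, with $c_j$ polynomial in the weights and bounded measurable in the rates. The second kind is a smooth field in $b_j$ with compact support in the interior of $I^M$. Define $\dv V$ by $\int VF\,d\pi_H=-\int F\dv V\,d\pi_H$. In particular,
\[
\mathcal{E}_jp_w=a_j(p_{b_j}-p_w),\qquad\dv(c_j\mathcal{E}_j)=\alpha c_j(1-Ha_j)+\mathcal{E}_jc_j.
\]

\begin{lemma}\label{ibp}
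$\displaystyle(n+1)\,\E\sum_x\langle Vp_w(x)\rangle_n\Big(1-\frac{q(x)}{\hat p(x)}\Big)=\E\langle\dv V\rangle_{n+1}$.
\end{lemma}
\begin{proof}
Taking $F=\prod_{i\le n+1}p_w(X_i)$ gives $\sum_i\langle V\log p_w(X_i)\rangle_{n+1}=-\langle\dv V\rangle_{n+1}$. By symmetry, each summand has expectation $\E\sum_xq\langle Vp_w\rangle_n/\hat p$. Finally, $\sum_xVp_w=0$.
\end{proof}

\section{Neighborhood of the Affine Variety}

Let $\mathfrak{h}(w)^2=\sum_x(\sqrt{p_w}-\sqrt q)^2$. We work in the following neighborhood of the variety $\{p_w=q\}$:
\[
\T_H=\{w:n\,\mathfrak{h}(w)^2\le M^{\kappa+5}\}.
\]
The set $\T_r$ is defined in the same way for the model with $r$ components. The $k$-th \emph{core} of $w$ is $\mathcal{C}_k=\{j:|b_j-b_k^*|\le1\}$.

\begin{lemma}\label{geom}
There is $0<\delta_1\prec\delta$ such that the following hold for all $w\in\T_H$, and likewise for $\T_r$.
\begin{itemize}
\item[(a)] The quantities $\sum_ja_j\dist(b_j)^2$, $\sum_{\mathcal{C}_k}a_j-a_k^*$ and $|\sum_{\mathcal{C}_k}a_j(b_j-b_k^*)|$ are $\prec\delta$.
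\item[(b)] $\sum_k\sum_{\mathcal{C}_k}a_jp_{b_j}\ge(1-\delta_1)q$ on $\X$.
\item[(c)] If $j$ lies in no core, then $D(a_j,b_j)\prec1$.
\item[(d)] If each core has exactly one element, the sum in (b) is at most $(1+\delta_1)q$ on $\X$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q(b)$ be a polynomial of degree at most $2r$ with coefficients $\prec1$. Replacing powers by falling factorials gives an unbiased estimator of $Q(b)$ with second moment $\prec1$. By the Cauchy--Schwarz inequality,
\[
\sum_ja_jQ(b_j)-\sum_ka_k^*Q(b_k^*)\prec\mathfrak{h}(w)\prec\delta.
\]
The choice $Q=\prod_k|b-b_k^*|^2\ge\dist(b)^2$ proves the first bound of (a). Next let $Q_k=\prod_{l\ne k}|b-b_l^*|^2/|b_k^*-b_l^*|^2$, and let $1_k$ indicate the unit ball around $b_k^*$. Then
\begin{align*}
Q_k(b)(b-b_k^*)&=1_k(b)(b-b_k^*)+O_\prec(\dist(b)^2),\\
Q_k(b)&=1_k(b)\{1+\nabla Q_k(b_k^*)\cdot(b-b_k^*)\}+O_\prec(\dist(b)^2).
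\end{align*}
These give the other two bounds.

On $\X$, the inequality $e^y\ge1+y$ yields
\[
p_b\ge p_k^*\{1+\nabla_b\log p_b|_{b_k^*}\cdot(b-b_k^*)-O_\prec(|b-b_k^*|^2)\}.
\]
Summing over the cores and using (a) proves (b).

For (c), put $y=(p_w/q-1)_+$. By (b), $a_jL_{b_j}\le y+\delta_1$ on $\X$. Since $\rho(y)\le4(\sqrt{1+y}-1)^2$, we obtain $D(a_j,b_j)\le8n\mathfrak{h}^2+2n\delta_1^2+np_{b_j}(\X^c)\prec1$.

In case (d), part (a) shows that the weight and the rate vector of each core are within $O_\prec(\delta)$ of the true ones. The claim follows after enlarging $\delta_1$.
\end{proof}

Put $R(w)=\prod_{i\le n}p_w(X_i)/q(X_i)$. Let $Z_H(E)=\int_ER\,d\pi_H$, and let $Z_H$ be the integral over all parameters.

\begin{lemma}\label{tube}
With probability at least $1-e^{-M^2/4}$, all $X_i$ lie in $\X$, and $R\le\exp(-M^{\kappa+4})$ outside $\T_H$ and outside $\T_r$ in the respective models.
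\end{lemma}
\begin{proof}
The first claim follows from \eqref{tail}. Round the rates of $w$ to a grid of mesh $n^{-3}$, and round the weights up to multiples of $n^{-3}$. This produces at most $\exp(M^{\kappa+3})$ unnormalized mixtures $w'$. If all $X_i\in\X$, then $R(w)\le2R(w')$. Also $\|p_w-p_{w'}\|_1\prec n^{-3}$, so
\[
\E\sqrt{R(w')}\le(1-\mathfrak{h}(w)^2/2+1/n)^n\le\exp(1-M^{\kappa+5}/2)
\]
for $w$ outside the neighborhood. Markov's inequality and a union bound finish the proof.
\end{proof}

\section{Posterior Distribution of a Poisson Mixture}

\subsection{Decomposition}
Select $H-J$ components of $w$ and denote them by $v$. Let $A$ be their total weight, and put $Y_v=\sum_{j\in v}a_jL_{b_j}$. Let $u$ consist of the other $J$ components, with renormalized weights. Then $p_w=(1-A)p_u+qY_v$. Under the prior, $u$ and $v$ are independent and $u$ has law $\pi_J$. Under the law $\varpi_J$ of $v$, the weights have density
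\begin{equation}\label{dir}
\frac{\Gamma(H\alpha)}{\Gamma(J\alpha)\Gamma(\alpha)^{H-J}}(1-A)^{J\alpha-1}\prod_{j\in v}a_j^{\alpha-1}.
\end{equation}
For $A\le1/(2H)$, the factor before the product lies between $M^{-C(H-J)}$ and $M^{C(H-J)}$. Define
\[
R^\pm(v)=\prod_{i\le n}\Big(1-A+\frac{Y_v(X_i)}{1\mp\delta_1}\Big).
\]
If all $X_i\in\X$, then
\begin{equation}\label{fact}
\begin{aligned}
R(w)&\le R(u)R^+(v)&&\text{if }p_u\ge(1-\delta_1)q\text{ on }\X,\\
R(w)&\ge R(u)R^-(v)&&\text{if }u\in\T_r.
\end{aligned}
\end{equation}
The second line uses Lemma \ref{geom}(d).

Let $\V_J$ be the set of $v$ whose components are all far and satisfy the bound of Lemma \ref{geom}(c). Let $\bar A$ be the supremum of $A$ over these sets. By Lemma \ref{one},
\begin{equation}\label{Abar}
n\delta\bar A\prec\delta+e^{-c_\varepsilon M},\qquad\E R^+(v)=\Big(1+\frac{\delta_1A}{1-\delta_1}\Big)^n\le2\quad(v\in\V_J).
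\end{equation}

\subsection{Number of near components}
Let $\G$ be the set of $w\in\T_H$ with exactly $r$ near components. For $w\in\G$, each core has one element, and this element is within $O_\prec(\delta)$ of the true component.

\begin{lemma}\label{loc}
For every $B>0$ there are $\varepsilon>0$ and an event $\Omega$ with probability at least $1-e^{-BM}$ on which all $X_i\in\X$, $Z_r(\T_r)\ge Z_r/2$, and $\langle1_{\G^c}\rangle_n\le e^{-BM}$.
\end{lemma}
\begin{proof}
We work on the event of Lemma \ref{tube} and remove further events of total probability $O(e^{-(B+1)M})$.

\emph{Step 1: lower bounds.} Consider the parameters $u$ with $r$ components that are within $\delta$ of the truth in each coordinate. They have prior mass at least $C^{-M}n^{-rM/2}$. By joint convexity of $q^2/p$ and \eqref{bhat}, they satisfy $\E[1/R(u)]=(\sum_xq^2/p_u)^n\le e^{CM}$. Jensen's and Markov's inequalities allow us to assume
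\begin{equation}\label{Zr}
Z_r\ge e^{-C_BM}n^{-rM/2}.
\end{equation}
Adding $H-r$ components of weight at most $1/(nH)$ gives $Z_H\ge\exp(-M^{\kappa+3})$. By Lemma \ref{tube}, the complements of $\T_r$ and $\T_H$ have posterior mass at most $e^{-M^2}$.

\emph{Step 2: mixtures of near components.} Suppose $w\in\T_H$ has exactly $J>r$ near components, and let $v$ consist of the far ones. By Lemma \ref{geom}, $v\in\V_J$ and $u\in\N_J$. Here $\N_J$ is defined by four properties: all rates are near, each core has weight at least $\eta/2$, $\|p_u-q\|_1\prec\delta$, and $p_u\ge(1-\delta_1)q$ on $\X$.

Put $\omega_k=a_k^*p_k^*/q$ and $S(x)=(\omega_k(x)(x-b_k^*))_{k\le r}\in\mathbb{R}^{rM}$. Under $q$, the mean of $S$ is zero. By convexity,
\[
\sum_xqe^{z\cdot S}\le\sum_ka_k^*\sum_xp_k^*e^{z_k\cdot(x-b_k^*)}\le e^{C|z|^2}\qquad(|z|\le1).
\]
Using a $1/2$-net of the sphere, we may therefore assume the event $\Omega_1=\{|\sum_iS(X_i)|\le C_B\sqrt{nM}\}$.

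For $u\in\N_J$, put $\zeta=\sum_xp_uS$. By \eqref{tail} and $\|p_u-q\|_1\prec\delta$, we have $|\zeta|\prec\delta$, and $\sum_xp_ue^{-z\cdot S}\le1-z\cdot\zeta+C|z|^2$ for $|z|\le|\zeta|$. Chernoff's bound with $z=c\zeta$ gives
\begin{equation}\label{cher}
\E[1_{\Omega_1}R(u)]=p_u^{\otimes n}(\Omega_1)\le\exp(C_BM-cn|\zeta|^2).
\end{equation}

Choose a heaviest component $j(k)$ in each core. There are at most $J^r$ possible choices, and $a_{j(k)}\ge\eta/(2J)$. Fix all weights and the other $J-r$ rate vectors. Each of those vectors ranges over a set of prior mass at most $r(C\varepsilon)^{M/2}$.

For $|b-b_k^*|\le1$, the bound $1-\omega_k\le C\sum_{l\ne k}\sqrt{p_l^*/p_k^*}$, the Cauchy--Schwarz inequality and \eqref{bhat} give $\sum_xp_b(1-\omega_k)\le e^{-cM}$. Hence the Jacobian matrix of $\zeta$ with respect to $(a_{j(k)}b_{j(k)})_{k\le r}$ is the identity plus $O_\prec(e^{-cM})$. The domain is convex, so this map is injective. The integral of $e^{-cn|\zeta|^2}$ over the $r$ chosen rate vectors is thus at most $(CJ)^{rM}n^{-rM/2}$. Since $J\le(r+1)^{J-r}$,
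\[
\E[1_{\Omega_1}Z_J(\N_J)]\le n^{-rM/2}(C_B\varepsilon)^{(J-r)M/2}.
\]
By Markov's inequality and \eqref{Zr}, after enlarging $C_B$ we may assume
\begin{equation}\label{near}
Z_J(\N_J)/Z_r\le(C_B\varepsilon)^{(J-r)M/2}\qquad(r<J\le H).
\end{equation}

\emph{Step 3: comparison.} Given $v\in\V_J$, form $v'$ as follows. Multiply the weights of $v$ by $(1+\delta_1)/(1-\delta_1)$, and add $J-r$ components of weight at most $1/(nH)$. The total weight increases by at most $2/n$, by \eqref{Abar}. Therefore $R^-(v')\ge cR^+(v)$. Comparing the densities \eqref{dir} for $J$ and for $r$, and using \eqref{fact} and $n\le e^{CM}$, we obtain
\[
Z_H\ge C^{-(J-r)M}Z_r\int_{\V_J}R^+d\varpi_J.
\]
On the other hand, the part of $\T_H$ with exactly $J$ near components contributes at most $\binom HJZ_J(\N_J)\int_{\V_J}R^+d\varpi_J$ to $Z_H$. By \eqref{near}, its posterior mass is at most $(C_B\varepsilon)^{(J-r)M/2}$, with a larger $C_B$. Choose $\varepsilon$ small and sum over $J$.
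\end{proof}

From now on $B$ is a fixed large constant. The quantities that we integrate over $\Omega^c$ or $\G^c$ are bounded in $L^2$ by $e^{CM}$, by \eqref{tail}, with $C$ independent of $B$. Such contributions remain $o(1)$ after multiplication by $n$ and powers of $M$, and so do sums over $\X^c$. Lemma \ref{loc} also applies to the sample size $n+1$ with the same $\varepsilon$.

\subsection{Rates of redundant components}
Assume in this subsection that $s$ is noncritical and $H>r$. Let $\varphi_\tau(b|\xi)$ be the probability density on $I$ proportional to $e^{-\alpha g_\tau(b,\xi)}\varphi(b)$. Let $\mathcal{L}$ be the set of functions on $I\times I^r$ whose supremum norm and Lipschitz constant are at most $1$.

\begin{definition}
A vector $b\in I^M$ is \emph{$\gamma$-regular} if $\tau=\tau(b)$ satisfies $|t-t(s)|\le\gamma$ and
\[
\Big|\av_m\chi(b_m,\xi_m)-\iint\chi(y,\xi)\varphi_\tau(y|\xi)\,dy\,\mu(d\xi)\Big|\le\gamma\qquad\text{for all }\chi\in\mathcal{L}.
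\]
\end{definition}

\begin{lemma}\label{reg}
Fix $\gamma>0$. Let $N$ be the number of far components whose rate vector is not $\gamma$-regular. Then $\E\langle N\rangle_{n+1}=o(H-r)$.
\end{lemma}
\begin{proof}
Replacing $n$ by $n+1$ changes $\Psi_b$ by $o(1)$, which affects none of the estimates. We therefore write the proof for $n$.

Put $\Phi(E)=\int_Ee^{\alpha\Psi_b(\tau(b))}\prod_m\varphi(b_m)\,db$. The function $\Psi_b$ is $CM$-Lipschitz. At the cost of a constant factor, we can replace $\tau(b)$ by a point of a $1/M$-net of $T$. Uniformly in $\tau$,
\begin{equation}\label{tilt}
e^{\alpha\Psi_b(\tau)}\prod_m\varphi(b_m)=e^{-M(\alpha st+\Lambda(\tau))+o(M)}\prod_m\varphi_\tau(b_m|\xi_m).
\end{equation}
If $|t-t(s)|\ge\gamma/2$, then $\alpha st+\Lambda(\tau)\ge f(s)+c_\gamma$ by compactness. Under the product density in \eqref{tilt}, the second requirement of regularity fails with probability at most $e^{-c_\gamma M}$, even with $\gamma/2$ in place of $\gamma$. This follows from Hoeffding's inequality on a finite net of $\mathcal{L}$. Summing over the net of $T$ gives
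\[
\Phi(I^M)\le e^{-Mf(s)+o(M)},\qquad\Phi(\text{not regular})\le e^{-Mf(s)-c_\gamma M+o(M)}.
\]
By Lemma \ref{one}, \eqref{dir} and \eqref{Abar}, the variable $W^+=\int_{\V_r}e^{c_\gamma MN}R^+d\varpi_r$ satisfies
\begin{equation}\label{up}
\log\E W^+\le-(H-r)(Mf(s)-o(M)).
\end{equation}

For a bound in the other direction, let $\tau^*$ attain $f(s)$. Let $\V^0$ be the set of $v$ with $H-r$ components such that $a_j\le M^{-C_1}e^{\Psi_{b_j}(\tau^*)}$ for each of them. On $\V^0$ we have $a_j\le M^{-C_1}\delta$, and $D(a_j,b_j)\le M^{-C_1}/\eta$ by \eqref{dom}. From $\log(1+y)\ge y-\rho(y)$ and \eqref{rho},
\[
\E\log R^-(v)\ge-n\delta_1A-2nA^2-2H\sum_{j\in v}D(a_j,b_j)\ge-1
\]
if $C_1$ is large. Put $W^-=\int_{\V^0}R^-d\varpi_r$. Jensen's inequality, \eqref{dir} and \eqref{tilt} give
\begin{equation}\label{low}
\E\log W^-\ge\log\varpi_r(\V^0)-1\ge-(H-r)(Mf(s)+o(M)).
\end{equation}

On $\Omega$, \eqref{fact} gives $Z_H(\G)\ge Z_rW^-/4$ and $\int_\G e^{c_\gamma MN}R\,d\pi_H\le\binom HrZ_rW^+$. Jensen's inequality for the posterior conditioned on $\G$ yields
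\[
c_\gamma M\langle N1_\G\rangle_n\le\log\Big(4\binom Hr\Big)+\log W^+-\log W^-.
\]
Take the expectation on $\Omega$, using Jensen's inequality once more for $\log W^+$. By \eqref{up} and \eqref{low}, the right side has expectation at most $o(M(H-r))$.
\end{proof}

\section{Generalization Error of a Poisson Mixture}

\subsection{Proof of Theorem \ref{t1}}
For a function $F$ of the sample and of $x$, put
\[
\A[F]=n\,\E\Big[1_\Omega\sum_{x\in\X}q(x)F(x)\Big].
\]
For a measurable set $E$ of far vectors, put $Y_E=\langle1_\G\sum_j1_E(b_j)a_jL_{b_j}\rangle_n$. Write $Y$ for $Y_E$ when $E$ consists of all far vectors. Let $y=\hat p/q-1$ and $Y_0=\langle1_{\G^c}p_w\rangle_n/q$. On $\Omega$ and $\X$,
\[
y=Y+z+Y_0,\qquad z\prec\delta,\qquad\sum_xqY\le\bar A,\qquad\sum_xqY_0\le e^{-BM}.
\]
In particular $y\ge-1/2$, $\sum_\X q|y|\prec\delta$, and $1-q/\hat p=U(y)$ is bounded. The fields used below satisfy $Vp_w\prec(1+|x|_1)p_w$ and $\dv V\prec1$. Thus $\Omega^c$, $\G^c$ and $\X^c$ can be discarded in Lemma \ref{ibp}.

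\emph{The first field.} Put $c_j=1$ if $b_j$ is far, $c_j=(a_j-a_k^*)/a_k^*$ if $j\in\mathcal{C}_k$, and $c_j=0$ otherwise. Let $\phi_k$ be a smooth radial cutoff that equals $1$ within distance $\eta/4$ of $b_k^*$ and vanishes beyond distance $\eta/2$. Take
\[
V=\sum_jc_j\mathcal{E}_j+\sum_{j,k}\phi_k(b_j)(b_j-b_k^*)\cdot\nabla_{b_j}.
\]
On $\G$ we have $c_ja_j=a_j-a_k^*+O_\prec(\delta^2)$ for $j\in\mathcal{C}_k$, so $\sum_jc_ja_j\prec\delta^2$. Taylor expansion gives, on $\G$ and $\X$,
\begin{align*}
Vp_w&=p_w-q+O_\prec(\delta^2)(p_w+q),\\
\dv V&=\alpha(H-r)+\sum_k(1-a_k^*)+Mr+O_\prec(\delta).
\end{align*}
The remainder in $Vp_w$ contributes $O_\prec(\A[\delta^2|y|])\prec\delta$ to Lemma \ref{ibp}. Hence
\begin{equation}\label{id1}
\A[\rho(y)]=d+\alpha(H-r)+o(1).
\end{equation}
Since $q\rho(y)=(\hat p-q)^2/\hat p$, this is the first claim of Theorem \ref{t1}.

\emph{The second field.} Take $V=\sum_j1_E(b_j)\mathcal{E}_j$, and let $N_E=\sum_j1_E(b_j)$. On $\G$,
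\[
\dv V=\alpha N_E+O_\prec(\delta),\qquad Vp_w=\sum_j1_E(b_j)a_jp_{b_j}+O(\bar A)p_w.
\]
The last term contributes at most $\bar A\,\A[|y|]\prec n\delta\bar A$. Also $Y_E|U(y)-U(Y)|\le C(Y|z|+Y_0)$. By Lemma \ref{ibp} and \eqref{Abar},
\begin{equation}\label{id2}
\A[Y_EU(Y)]=\alpha\,\E\langle N_E\rangle_{n+1}+o(1),\qquad\A[\rho(Y)]=\alpha(H-r)+o(1).
\end{equation}

Now put $\sigma(y)=y-\log(1+y)-\rho(y)/2$. Then $\sigma(0)=0$ and $\sigma'=U^2/2$. It follows that $0\le\sigma\le\rho/2$ on $[0,\infty)$, and that
\[
\sigma(y)-\sigma(Y)\prec Y_0+\delta\rho(Y)+\delta^3.
\]
Since $G_n-L_0=\sum_xq(y-\log(1+y))$, equations \eqref{id1} and \eqref{id2} give
\begin{equation}\label{KL}
n(\E[G_n]-L_0)=\frac{d+\alpha(H-r)}2+\A[\sigma(Y)]+o(1).
\end{equation}
The second claim follows from $0\le\A[\sigma(Y)]\le\A[\rho(Y)]/2$. \qed

\subsection{Distribution of the redundant part}
It remains to find the distribution of the values of $Y$. The next lemma does not involve the sample. Put $\theta=1/t(s)$.

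\begin{lemma}\label{beta}
Fix an integer $i\ge0$ and $\iota>0$. If $\gamma$ is sufficiently small, the following holds uniformly over measures $\nu$ of mass at most $H$ that are supported on pairs $(a,b)$ with $b$ $\gamma$-regular and $D(a,b)\prec1$. With $Y=\int aL_b\,d\nu$ and $U=U(Y)$,
\[
\Big|n\sum_xq\rho(Y)\big\{(i+1)U^{i+1}-(i+2-\theta)U^i\big\}\Big|\le\iota\,n\sum_xq\rho(Y)+o(1).
\]
\end{lemma}
\begin{proof}
We may assume $\nu\ne0$. In this proof $\tau$, $t$, $\vartheta$ and $\tilde b$ are always computed from $\tau(b)$. Define a measure on triples $(a,b,x)$ by
\[
\sP(da,db,x)=nap_b(x)\,U(Y(x))\,\nu(da,db).
\]
Its total mass is $\sM=n\sum_xq\rho(Y)$. Given $x$, the pair $(a,b)$ has the law $\nu_x$ proportional to $ap_b(x)\nu$. Write $\beta_m(x)=\int b_m\,d\nu_x$ and $\bar\xi_m(x)=\sum_k\omega_k(x)\xi_{mk}$, with $\omega_k=a_k^*p_k^*/q$. For the $m$-th unit vector $e_m$,
\begin{equation}\label{shift}
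Y(x+e_m)=Y(x)\frac{\beta_m(x)}{\bar\xi_m(x)},\qquad\sum_xp_b(x)b_mF(x+e_m)=\sum_xp_b(x)x_mF(x),
\end{equation}
where $F$ is any bounded function. We call an error \emph{negligible} if it is at most $e^{-c_\gamma M}$.

\emph{Step 1: typical observations.} By Lemma \ref{one},
\begin{equation}\label{dom2}
\eta\,nq\rho(aL_b)\le nap_b\prod_k(ap_b/p_k^*)^{\vartheta_k}\le e^{C\sqrt M}p_{\tilde b}.
\end{equation}
With \eqref{rho}, this gives $\sM\le e^{C\sqrt M}$. Call $x$ \emph{typical for $b$} if, for all $\chi\in\mathcal{L}$,
\[
|\av_m\chi(b_m,\xi_m)(x_m-\tilde b_m)|\le\gamma,\qquad|\av_m\chi(b_m,\xi_m)(1_{x_m=0}-e^{-\tilde b_m})|\le\gamma.
\]
Under $p_{\tilde b}$ this fails with probability at most $e^{-c_\gamma M}$. To see this, apply Chernoff's bound to $\av_mx_m$ and to a finite net of $\mathcal{L}$.

Let $Y'(x)\le Y(x)$ be the integral of $aL_b(x)$ over those $(a,b)$ for which $x$ is not typical. Then $Y'U(Y)\le\sqrt{\rho(Y')\rho(Y)}$. By \eqref{rho} and \eqref{dom2}, the atypical triples have negligible $\sP$-mass. By \eqref{tail}, this remains true with the additional weight $\av_mx_m$.

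\emph{Step 2: the case $t(s)=1$.} Here $\tilde b_m=b_m+O(\gamma)$ and $\varphi_\tau=\varphi+O(\gamma)$. Put $\bar b=\int b\varphi(b)\,db$. Use \eqref{shift} with $F=U(Y)$, multiply by $na(b_m-\bar b)/b_m$, integrate over $\nu$, and average over $m$. For typical $x$, regularity gives $\av_m(b_m-\bar b)x_m/b_m=O(\gamma)$. Up to negligible errors, we obtain
\[
n\sum_xqY\av_m(\beta_m-\bar b)\,U(Y\beta_m/\bar\xi_m)=O(\gamma)\sM.
\]
The same estimate holds with $U(Y\bar b/\bar\xi_m)$ in place of $U(Y\beta_m/\bar\xi_m)$. Indeed, $U(Y\bar b/\bar\xi_m)/U(Y)$ is a function of $\xi_m$ that is bounded and Lipschitz uniformly in $x$, so regularity applies directly. We subtract the two estimates. Since $yU'(y)=U(y)(1-U(y))$,
\[
(\beta_m-\bar b)\{U(Y\beta_m/\bar\xi_m)-U(Y\bar b/\bar\xi_m)\}\ge c(\beta_m-\bar b)^2U(1-U).
\]
Therefore $\int(1-U)\av_m(\beta_m-\bar b)^2\,d\sP=O(\gamma)\sM$, up to a negligible error.

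On the other hand, typical triples satisfy
\[
\av_m(b_m-\bar b)1_{x_m=0}=\int(b-\bar b)e^{-b}\varphi(b)\,db+O(\gamma)\le-c.
\]
Integrate this against $(1-U)\,d\sP$. Conditioning on $x$ replaces $b_m$ by $\beta_m$. The Cauchy--Schwarz inequality then gives $\int(1-U)\,d\sP\le C\sqrt\gamma\,\sM+o(1)$. This proves the lemma for $\theta=1$.

\emph{Step 3: two draws agree when $t(s)<1$.} Given $(a,b,x)$, draw $(a',b')$ from $\nu_x$. The joint measure is
\[
nq\,\frac{aL_b\,a'L_{b'}}{1+Y}\,\nu(da,db)\,\nu(da',db'),
\]
which is symmetric in the two draws. For small $\gamma$ we have $\sum_k\vartheta_k\ge c$. By \eqref{dom2}, the set $\{aL_b>e^{\epsilon M}\}$ has mass at most $e^{-c\epsilon M+C\sqrt M}$ for each fixed $\epsilon>0$. The same holds for $(a',b')$. Outside these two sets,
\[
nq\,aL_b\,a'L_{b'}\le2e^{\epsilon M}nq\sqrt{\rho(aL_b)\rho(a'L_{b'})}\le e^{\epsilon M+C\sqrt M}\sqrt{p_{\tilde b}\,p_{\tilde b'}}.
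\]
Take $\epsilon$ to be a small multiple of $\gamma^2$. By \eqref{bhat}, the set $\{|\tilde b-\tilde b'|^2>\gamma^2M\}$ has negligible mass.

Recall that $b_m=\tilde b_m^{\,t}\prod_k\xi_{mk}^{\tau_k}$, and that the values of $t$ for the two draws differ by at most $2\gamma$. Define
\[
\mathcal{K}_{b,x}(\xi)=\frac{\int\prod_k\xi_k^{\tau_k(b')-\tau_k(b)}\,\nu_x(da',db')}{\sum_k\omega_k(x)\xi_k}.
\]
These functions are uniformly Lipschitz and lie between positive constants. The preceding estimate gives
\begin{equation}\label{frozen}
\int\av_m\Big|\frac{\beta_m}{b_m\bar\xi_m}-\mathcal{K}_{b,x}(\xi_m)\Big|\,d\sP\le C\gamma\sM+o(1).
\end{equation}

\emph{Step 4: the case $t(s)<1$.} Fix an interior point $b_0$ of $I$ and a smooth probability density $\psi$ supported close to $b_0$. For $y>0$, $\lambda\in I$ and $\xi\in I^r$, put
\[
h(y)=U(b_0y)^{i+1},\qquad\chi_\tau(\lambda,\xi)=\frac{\psi'(\lambda)\prod_k\xi_k^{\vartheta_k}}{\lambda\,\varphi_\tau(\lambda|\xi)}.
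\]
On compact subsets of $(0,\infty)$, the function $\lambda\mapsto h(\lambda y)/U(y)$ and its first two derivatives are bounded uniformly in $y$.

Use \eqref{shift} with $F=h(Y/b_m)$. Multiply by $na\chi_\tau(b_m,\xi_m)$, integrate over $\nu$, and average over $m$. This gives
\[
\int\av_m\frac{b_m\chi_\tau(b_m,\xi_m)}{U}\,h\Big(\frac{Y\beta_m}{b_m\bar\xi_m}\Big)d\sP=\int\av_m\frac{x_m\chi_\tau(b_m,\xi_m)}{U}\,h\Big(\frac{Y}{b_m}\Big)d\sP.
\]
We evaluate both sides with error at most $C_{\psi,i}\gamma\sM+o(1)$.

On the left, \eqref{frozen} replaces the argument of $h$ by $Y\mathcal{K}_{b,x}(\xi_m)$. Regularity then replaces the average over $m$ by
\[
\frac1U\int\psi'(\lambda)\,d\lambda\int\prod_k\xi_k^{\vartheta_k}\,h(Y\mathcal{K}_{b,x}(\xi))\,\mu(d\xi)=0.
\]
On the right, Step 1 replaces $x_m$ by $\tilde b_m=b_m^{1/t}\prod_k\xi_{mk}^{-\vartheta_k}$. Regularity then replaces the average by $U^{-1}\int\psi'(\lambda)\lambda^{\theta-1}h(Y/\lambda)\,d\lambda$. After a partial integration in $\lambda$,
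\[
\Big|\int\frac1U\int\psi(\lambda)\,\partial_\lambda\big[\lambda^{\theta-1}h(Y/\lambda)\big]\,d\lambda\,d\sP\Big|\le C_{\psi,i}\gamma\sM+o(1).
\]
As the support of $\psi$ shrinks to $b_0$, the integrand converges uniformly in $Y$ to
\[
b_0^{\theta-2}\big\{(i+1)U^{i+1}-(i+2-\theta)U^i\big\}.
\]
Choose first $\psi$ and then $\gamma$ according to $\iota$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
We return to the function $Y$ of Section 6.1. Put
\[
m_i=\frac{\A[\rho(Y)U(Y)^i]}{\alpha(H-r)}.
\]
By \eqref{id2}, $m_0\to1$.

Let $E$ be the set of far vectors that are not $\gamma$-regular. The derivative of $\rho U^i$ is at most $C_iU$. Hence replacing $Y$ by $Y-Y_E$ changes $\A[\rho U^i]$ by at most $C_i\A[Y_EU(Y)]$. This is $o(H-r)$ by \eqref{id2} and Lemma \ref{reg}.

By Lemma \ref{geom}(c), Lemma \ref{beta} applies to $Y-Y_E$. The measure $\nu$ is the posterior mean of the counting measure of the far, $\gamma$-regular components of $w\in\G$. Since $\iota$ is arbitrary,
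\[
(i+1)m_{i+1}-(i+2-\theta)m_i\to0.
\]
Thus $m_i\to\prod_{l=0}^{i-1}(l+2-\theta)/(l+1)$. For $1<\theta<2$, these are the moments of the Beta distribution with parameters $(2-\theta,\theta-1)$. For $\theta=1$ and $\theta=2$, they are the moments of the point masses at $U=1$ and $U=0$.

The function $(y-\log(1+y))/\rho(y)$ is continuous in $U\in[0,1]$, with values $1/2$ at $U=0$ and $1$ at $U=1$. By the Weierstrass theorem, its average converges to its mean under the limit distribution. For $1<\theta<2$, the Beta distribution has a density in $y$ proportional to $\rho(y)y^{-\theta-1}$, and a partial integration gives
\[
\int_0^\infty(y-\log(1+y))\,y^{-\theta-1}dy=\frac1\theta\int_0^\infty\rho(y)\,y^{-\theta-1}dy.
\]
In all three cases the mean is $1/\theta=t(s)$. Therefore $\A[\sigma(Y)]=\alpha(H-r)(t(s)-1/2+o(1))$. Substituting this into \eqref{KL} proves Theorem \ref{t2}. \qed

\section{Conclusion}

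Under Conditions \ref{c1} and \ref{c2}, the predictive distribution of a Poisson mixture satisfies
\begin{align*}
\E\sum_x\frac{(\hat p-q)^2}{\hat p}&=\frac{Mr+r-1+\alpha(H-r)+o(1)}{n},\\
\E[G_n]&=L_0+\frac{Mr+r-1}{2n}+\frac{(H-r)(\alpha t(s)+o(1))}{n}.
\end{align*}
The second formula is proved for $H>r$ and noncritical $s$. At the remaining countably many exponents, we have only the two bounds of Theorem \ref{t1}.

For $\alpha=1$, the RLCT of the simplex Vandermonde matrix type singularity gives the chi-square error throughout this range. The generalization error exceeds half the chi-square error because redundant components make $\hat p/q$ differ substantially from $1$ on a rare set of observations. This effect disappears when $n$ passes $e^{s_2M}$, and $s_2$ is the exact limit to which \eqref{SW} can be made uniform in the dimension.

\end{document}
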